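# A short proof of the error bound for perturbed Fast Incremental EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Gach and Moulines bound the error of the Fast Incremental Expectation Maximization algorithm (FIEM) when its conditional expectations are computed approximately, possibly with a bias. This note proves their inequality in about a page, with explicit remainders, by adding three one-step estimates. The assumptions are Lipschitz expectation maps, a Lipschitz gradient, a bounded and uniformly positive definite preconditioner, iterates in a convex domain, and square-integrable errors. One coefficient of the original statement lacks a factor $L^2$, where $L$ is the quadratic mean of the Lipschitz constants of the expectation maps. The inequality is proved with this factor. It implies the printed form when $L\ge1$, and an example shows that the printed form is false for small $L$.

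## 1 Introduction

When the objective is a sum over $n$ examples, an iteration of the EM algorithm (Dempster et al., 1977) requires $n$ conditional expectations. FIEM, introduced by Karimi et al. (2019) on the model of SAGA (Defazio et al., 2014), computes only two and reads the others from a table. Fort et al. (2021) give nonasymptotic bounds when these computations are exact. A draft of their paper, cited below as FGM, also allows inexact computations. Its general bound, Theorem 16, is the subject of this note.

The closest earlier argument is Lemma 1 of Reddi et al. (2016), on SAGA with exact gradients. It adds to the objective the average squared distance to the stored points, with weights defined backwards in time. The proof below streamlines that method, and the backward weights are theirs. Keeping the negative term in the variance of the update, which produces the second sum in (4) below, is due to Fort, Gach and Moulines. Inexact tables were studied in the convex case by Hofmann et al. (2015). Working with a single randomly renewed reference point is familiar from loopless SVRG (Kovalev et al., 2020). Karimi and Li (2022) analyse other incremental EM schemes with Monte Carlo noise.

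Three choices make the proof short.

- **One cell of the table is followed at a time.** Its lag behind the current iterate is a walk that is reset to zero with probability $1/n$. The stored errors obey a separate scalar identity, whatever their bias.
- **The bias is handled by one inequality**, (8) below. The exact, unbiased and biased cases are therefore proved together.
- **The recursion for the lag is never solved.** It is added to two other estimates, and the second moment of the increment cancels. By contrast, Karimi and Li (2022, Section 4.1) unroll the corresponding recursion. As I recall it, so does the proof for the exact case that FGM say they follow.

Theorem 1 is the general bound, and its whole proof is Section 4.1. The two propositions only serve to compare it with FGM. Proposition 2 shows that the original statement needs a correction, and Proposition 3 evaluates the remainders for constant step sizes.

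I had access to Sections 4.1–4.4 of FGM only, which contain neither the proof nor formulas (54)–(56) for the remainders. The assumptions below therefore follow Fort et al. (2021). The remainders are compared with those of FGM through their Proposition 17, and I do not claim that they coincide term by term.

**Notations.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. A dot denotes a gradient or a Jacobian, taken on a neighbourhood when the domain is not open. Empty sums are $0$, empty products are $1$, and $0^0=1$. The number of iterations, $K_{\max}$ in FGM, is written $K$. Throughout, $r=1-1/n$.

## 2 The perturbed FIEM algorithm

### 2.1 Model and assumptions

The objective, defined on $\Theta\subseteq\mathbb R^d$, is
$$F=\mathsf R+\frac1n\sum_{i=1}^n\mathcal L_i,\qquad \mathcal L_i(\theta)=-\log\int_{\mathsf Z}\tilde h_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle}\,\mu(\mathrm dz),$$
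where $\tilde h_i\ge 0$ and $s_i,\phi$ take values in $\mathbb R^q$. Let $\bar s_i(\theta)$ be the mean of $s_i$ under the probability measure proportional to the integrand, and let $\bar s=n^{-1}\sum_i\bar s_i$.

**H1.** The functions $\mathcal L_i$ and $\bar s_i$ are well defined and finite. The functions $F,\mathsf R,\phi$ are $C^1$, and $\dot F=\dot{\mathsf R}-\dot\phi^T\bar s$.

**H2.** For $s$ in a convex set $\mathcal S\subseteq\mathbb R^q$, the function $\mathsf R-\langle s,\phi\rangle$ has a unique minimizer $\mathsf T(s)$, at which its gradient vanishes. The map $\mathsf T$ is $C^1$.

Set
$$V=F\circ\mathsf T,\qquad g_i=\bar s_i\circ\mathsf T,\qquad h(s)=\bar s\circ\mathsf T(s)-s.$$

**H3.** For $s\in\mathcal S$, the Jacobian $B(s)$ of $\phi\circ\mathsf T$ is symmetric, with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.

**H4.** On $\mathcal S$, the maps $g_i$ and $\dot V$ are Lipschitz, with positive constants $L_i$ and $L_{\dot V}$. Write $L^2=n^{-1}\sum_iL_i^2$.

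By H2, $\dot{\mathsf R}(\mathsf T(s))=\dot\phi(\mathsf T(s))^Ts$. Then H1 and the chain rule give $\dot V=-Bh$. Hence H3 and Taylor's formula give, for $s,s'\in\mathcal S$,
$$\langle\dot V(s),h(s)\rangle\le-v_{\min}\|h(s)\|^2,\qquad\|\dot V(s)\|\le v_{\max}\|h(s)\|,\tag{1}$$
$$V(s')\le V(s)+\langle\dot V(s),s'-s\rangle+\frac{L_{\dot V}}2\|s'-s\|^2.\tag{2}$$
The proof of Theorem 1 uses the model only through (1), (2) and H4.

### 2.2 Description of an iteration

The algorithm starts from $\widehat S^0\in\mathcal S$ and a table $\widetilde{\mathsf S}_{0,1},\dots,\widetilde{\mathsf S}_{0,n}$. It uses deterministic step sizes $\gamma_k>0$. For $k=0,\dots,K-1$:

1. Draw $I_{k+1}$ uniformly in $\{1,\dots,n\}$. Form the table $\widetilde{\mathsf S}_{k+1,\cdot}$ by overwriting cell $I_{k+1}$ with $g_{I_{k+1}}(\widehat S^k)+\eta^{(1)}_{k+1}$.
2. Draw $J_{k+1}$ uniformly in $\{1,\dots,n\}$, and compute $\tilde s_{k+1}=g_{J_{k+1}}(\widehat S^k)+\eta^{(2)}_{k+1}$.
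3. Set $\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}H_{k+1}$, where
$$H_{k+1}=\tilde s_{k+1}-\widehat S^k+\frac1n\sum_{i=1}^n\widetilde{\mathsf S}_{k+1,i}-\widetilde{\mathsf S}_{k+1,J_{k+1}}.$$

The vectors $\eta^{(1)}_{k+1}$ and $\eta^{(2)}_{k+1}$ are the approximation errors. The error of the initial table is $\varepsilon^{(0)}=n^{-1}\sum_i\|\widetilde{\mathsf S}_{0,i}-g_i(\widehat S^0)\|^2$.

### 2.3 Case of random errors

Let $\mathcal F_0=\sigma(\widehat S^0,\widetilde{\mathsf S}_{0,\cdot})$. Adjoining $I_{k+1}$, $\widetilde{\mathsf S}_{k+1,\cdot}$, $J_{k+1}$ and $\tilde s_{k+1}$ in turn to $\mathcal F_k$ gives $\mathcal F_{k+1/4}$, $\mathcal F_{k+1/2}$, $\mathcal F_{k+3/4}$ and $\mathcal F_{k+1}$. The index $I_{k+1}$ is independent of $\mathcal F_k$, and $J_{k+1}$ is independent of $\mathcal F_{k+1/2}$. No independence is required of the errors. Put
$$b_k(t)=\mathbb E\big\|\mathbb E[\eta^{(2)}_{k+1}\mid\mathcal F_{k+t}]\big\|^2 .$$
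This quantity is nondecreasing in $t$, and $b_k(1)=\mathbb E\|\eta^{(2)}_{k+1}\|^2$.

Fix $\nu,\bar\nu\in\{0,1\}$, subject to two rules.

- The value $\nu=0$ is allowed only if $b_k(3/4)=0$ for all $k$.
- The value $\bar\nu=0$ is allowed only if $\varepsilon^{(0)}$ and all the errors $\eta^{(1)}_k,\eta^{(2)}_k$ vanish.

Write $p=1+\nu$ and $\bar p=1+\bar\nu$.

## 3 Nonasymptotic error bounds

### 3.1 A general bound

Given positive numbers $\beta_0,\dots,\beta_K$, define
$$c_k=\sum_{j=k+1}^{K-1}\gamma_{j+1}^2\prod_{\ell=k+2}^{j}\big(r+\beta_\ell+p\bar pL^2\gamma_\ell^2\big),\qquad w_k=p\bar pL^2\frac{L_{\dot V}}2c_k\qquad(-1\le k<K).\tag{3}$$
For $0\le k<K$, let $\Lambda_k=(1+\beta_{k+1}^{-1})c_k$ and
$$\alpha_k=\gamma_{k+1}\Big(v_{\min}-\nu v_{\max}^2\beta_0-p\frac{L_{\dot V}}2\gamma_{k+1}\{1+p\bar pL^2\Lambda_k\}\Big),$$
$$\delta_k=p\frac{L_{\dot V}}2\gamma_{k+1}^2\Big(1+p\bar pL^2\frac{\Lambda_k}{1+\beta_{k+1}^{-1}}\Big).$$
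Since $c_{K-1}=0$, the value of $\beta_K$ plays no role.

**Theorem 1.** *Assume H1–H4 and $\widehat S^k\in\mathcal S$ for $k\le K$. Assume that $V(\widehat S^0)$, $\|h(\widehat S^0)\|^2$, $\varepsilon^{(0)}$ and all $\|\eta^{(1)}_k\|^2$, $\|\eta^{(2)}_k\|^2$ are integrable. Then*
$$\begin{aligned}&\sum_{k=0}^{K-1}\alpha_k\,\mathbb E\|h(\widehat S^k)\|^2+\sum_{k=0}^{K-1}\delta_k\,\mathbb E\Big\|\frac1n\sum_{i=1}^n\widetilde{\mathsf S}_{k+1,i}-\bar s\circ\mathsf T(\widehat S^k)\Big\|^2\\&\qquad\le\mathbb EV(\widehat S^0)-\mathbb EV(\widehat S^K)+\xi_0\,\mathbb E\varepsilon^{(0)}+\bar\nu\,\Xi_1+\bar\nu\,\Xi_2,\end{aligned}\tag{4}$$
*where*
$$\xi_0=\bar p\sum_{k=0}^{K-1}r^{k+1}\delta_k,\qquad\Xi_1=\frac{\bar p}n\sum_{k=0}^{K-1}\delta_k\sum_{j=0}^kr^{k-j}\,\mathbb E\|\eta^{(1)}_{j+1}\|^2,\qquad\Xi_2=\sum_{k=0}^{K-1}\chi_k,$$
$$\chi_k=\frac{\gamma_{k+1}}{4\beta_0}\,b_k(0)+\frac{p\gamma_{k+1}^2w_k}{\beta_{k+1}}\,b_k(1/4)+\frac{\delta_k}p\big(b_k(3/4)+b_k(1)\big).$$

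The proof is in Section 4.1. The coefficients $\alpha_k$ and $\Lambda_k$ are exactly those of Theorem 16 in FGM. The hypotheses on the errors are slightly weaker, since $\nu=0$ does not require $\eta^{(1)}$ to be unbiased.

In FGM, $\delta_k$ is printed without the factor $L^2$. When $L\ge1$, which can always be arranged by enlarging the $L_i$, the printed coefficient is at most the one above, so (4) implies the printed inequality. For general $L$ the printed inequality does not hold.

**Proposition 2.** *There is a Gaussian model satisfying H1–H4, with exact expectations, unit step sizes and all $\alpha_k>0$, in which (4) fails if the factor $L^2$ is removed from $\delta_k$.*

The proof is in Section 4.2. The omission appears to be a misprint: to my recollection, the factor is present in the exact-case statement of Fort et al. (2021).

### 3.2 Error rate for the uniform stopping rule

The next statement uses the step size and the condition of Proposition 17 in FGM. Its left side is the mean squared gradient at an independent uniform stopping time.

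**Proposition 3** (consequence of Theorem 1). *Under the assumptions of Theorem 1, let $C\in(0,1)$, $\tau=\sqrt{2-C}$ and $f=n^{-2/3}+C/(\tau-1)^2$. Suppose that*
$$v_{\min}\le p\sqrt{p/\bar p}\,\frac{L_{\dot V}}L\sqrt C\,f,\qquad\gamma_k=\gamma=\frac{v_{\min}}{p^2L_{\dot V}fn^{2/3}}.\tag{5}$$
*Then, with sums over $0\le k<K$,*
$$\begin{aligned}\frac1K\sum_k\mathbb E\|\dot V(\widehat S^k)\|^2&\le\frac{v_{\max}^2}K\sum_k\mathbb E\|h(\widehat S^k)\|^2\\&\le2p^3L_{\dot V}f\,\frac{n^{2/3}}K\frac{v_{\max}^2}{v_{\min}^2}\big(\mathbb EV(\widehat S^0)-\mathbb EV(\widehat S^K)\big)\\&\quad+\frac{C_0}{n^{2/3}}\Big(1\wedge\frac nK\Big)\Big(\mathbb E\varepsilon^{(0)}+\frac1n\sum_k\mathbb E\|\eta^{(1)}_{k+1}\|^2\Big)\\&\quad+\frac{C_1}K\sum_kb_k(1/4)+\frac{C_0}{2pn^{2/3}K}\sum_k\big(b_k(3/4)+b_k(1)\big).\end{aligned}\tag{6}$$
*Here $M=\sqrt{p/\bar p}\;L_{\dot V}v_{\max}^2/(Lv_{\min})$ and*
$$C_0=2pM\Big\{1+\frac1{\tau(\tau-1)n^{1/3}}\Big\},\qquad C_1=p\frac{v_{\max}^4}{v_{\min}^2}+\frac{2M}{\tau(\tau-1)^2}.$$

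The proof is in Section 4.3. The nonnegative second sum of (4) has been dropped. The right side of (6) is (39a)–(39e) of FGM, with a slightly smaller $C_1$ and two further differences, both examined in Section 4.4.

(a) FGM print a minimum in place of the sum inside the braces of $C_0$. With the minimum, the bound is false.

(b) FGM have $b_k(0)$ where (6) has $b_k(1/4)$. These are equal when $\eta^{(2)}_{k+1}$ and $I_{k+1}$ are independent given $\mathcal F_k$, as when step 2 uses a fresh Monte Carlo run. In every case, $b_k(1/4)$ may be replaced in $\chi_k$ and in (6) by $2b_k(0)+2b_k(1/4)/n$. Both $b_k(0)$ and $b_k(1/4)$ are at most $b_k(3/4)$, which is the quantity FGM use for their complexity estimates.

## 4 Proofs

### 4.1 Proof of Theorem 1

By H4 and induction on $k$, all the expectations below are finite. For uniformity of notation, draw one extra independent index $I_{K+1}$.

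**One cell of the table.** Let $Y_{k,i}$ be the point at which $\widetilde{\mathsf S}_{k,i}$ was evaluated. Thus $Y_{0,i}=\widehat S^0$, and $Y_{k+1,i}$ equals $\widehat S^k$ if $I_{k+1}=i$ and $Y_{k,i}$ otherwise. Set
$$Z_{k,i}=\widehat S^k-Y_{k+1,i},\qquad P_k=\max_i\mathbb E\|Z_{k,i}\|^2,\qquad u_k=\frac1n\sum_{i=1}^n\mathbb E\|\widetilde{\mathsf S}_{k,i}-g_i(Y_{k,i})\|^2.$$
The lag $Z_{k,i}$ is $\mathcal F_{k+1/4}$-measurable, $P_0=0$ and $u_0=\mathbb E\varepsilon^{(0)}$. A cell survives each draw with probability $r$, independently of the past. Otherwise its lag is reset to $0$ and its stored error is replaced by the new one. Therefore
$$\mathbb E\|Z_{k+1,i}\|^2=r\,\mathbb E\|Z_{k,i}+\gamma_{k+1}H_{k+1}\|^2,\qquad u_{k+1}=ru_k+\frac1n\mathbb E\|\eta^{(1)}_{k+1}\|^2.\tag{7}$$

**Three estimates.** Fix $k<K$. Write $\gamma,\beta,H,\eta,h$ for $\gamma_{k+1},\beta_{k+1},H_{k+1},\eta^{(2)}_{k+1},h(\widehat S^k)$, and put
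$$e_i=\widetilde{\mathsf S}_{k+1,i}-g_i(\widehat S^k),\qquad\bar e=\frac1n\sum_ie_i,\qquad a_k=\mathbb E\|h\|^2,\qquad d_k=\mathbb E\|\bar e\|^2.$$
Then $H=G+\eta$, where $G=h+\bar e-e_{J_{k+1}}$. Averaging over $J_{k+1}$ gives $\mathbb E[G\mid\mathcal F_{k+1/2}]=h$ and
$$\mathbb E\|G\|^2=a_k-d_k+\frac1n\sum_i\mathbb E\|e_i\|^2\le a_k-d_k+\bar p\,(L^2P_k+u_{k+1}).$$
The inequality holds because $\|e_i\|\le L_i\|Z_{k,i}\|+\|\widetilde{\mathsf S}_{k+1,i}-g_i(Y_{k+1,i})\|$, and the last norm vanishes if $\bar\nu=0$.

For $t\le3/4$, $\lambda>0$ and any square-integrable $\mathcal F_{k+t}$-measurable $X$,
$$2\,\mathbb E\langle X,\eta\rangle=2\,\mathbb E\big\langle X,\mathbb E[\eta\mid\mathcal F_{k+t}]\big\rangle\le\nu\lambda\,\mathbb E\|X\|^2+b_k(t)/\lambda.\tag{8}$$
This is Young's inequality if $\nu=1$, and both sides vanish if $\nu=0$. It is used three times.

*The increment.* Expand $\|G+\eta\|^2$ and apply (8) with $(X,t,\lambda)=(G,3/4,1)$:
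$$\mathbb E\|H\|^2\le p(a_k-d_k)+p\bar p\,(L^2P_k+u_{k+1})+b_k(3/4)+b_k(1).\tag{9}$$

*The objective.* Use (2), the conditional mean of $G$, (1), and (8) with $(X,t,\lambda)=(\dot V(\widehat S^k),0,2\beta_0)$:
$$\mathbb EV(\widehat S^{k+1})\le\mathbb EV(\widehat S^k)-\gamma(v_{\min}-\nu v_{\max}^2\beta_0)a_k+\frac\gamma{4\beta_0}b_k(0)+\frac{L_{\dot V}}2\gamma^2\,\mathbb E\|H\|^2.\tag{10}$$

*The lag.* Let $\lambda=\beta/(p\gamma)$. The inequality $2\langle Z_{k,i},h\rangle\le\lambda\|Z_{k,i}\|^2+\|h\|^2/\lambda$, and (8) with $X=Z_{k,i}$ and $t=1/4$, give
$$2\gamma\,\mathbb E\langle Z_{k,i},H\rangle=2\gamma\,\mathbb E\langle Z_{k,i},h+\eta\rangle\le\beta P_k+\frac{p\gamma^2}\beta\big(a_k+b_k(1/4)\big).$$
Expand the square in (7), insert this bound, and use $r\le1$:
$$P_{k+1}\le(r+\beta)P_k+\frac{p\gamma^2}\beta\big(a_k+b_k(1/4)\big)+\gamma^2\,\mathbb E\|H\|^2.\tag{11}$$

**Their sum.** Form $(10)+w_k\times(11)+(\delta_k/p)\times(9)$. Since $\delta_k/p=\gamma^2(L_{\dot V}/2+w_k)$, the terms in $\mathbb E\|H\|^2$ cancel. By (3), $c_{k-1}=\gamma^2+(r+\beta+p\bar pL^2\gamma^2)c_k$. So the coefficients of $P_k$ and $a_k$ on the right are
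$$(r+\beta)w_k+\bar pL^2\delta_k=w_{k-1},\qquad-\gamma(v_{\min}-\nu v_{\max}^2\beta_0)+\frac{p\gamma^2w_k}\beta+\delta_k=-\alpha_k.$$
What remains is
$$\alpha_ka_k+\delta_kd_k+\mathbb EV(\widehat S^{k+1})+w_kP_{k+1}\le\mathbb EV(\widehat S^k)+w_{k-1}P_k+\bar p\,\delta_ku_{k+1}+\chi_k.$$
Sum over $0\le k<K$. The lag terms telescope to zero because $P_0=0$ and $w_{K-1}=0$. By (7), $\bar p\sum_k\delta_ku_{k+1}=\xi_0\mathbb E\varepsilon^{(0)}+\Xi_1$. Since $\Xi_1=\Xi_2=0$ when $\bar\nu=0$, this proves (4). ∎

### 4.2 Proof of Proposition 2

Take $\Theta=\mathcal S=\mathsf Z=\mathbb R$, $s_i(z)=z$, $\phi(\theta)=\theta$, $\mathsf R(\theta)=\theta^2/2$ and $\tilde h_i=1$. Let $\mu$ be the centred Gaussian law with variance $L\in(0,1)$. Then
$$\mathsf T(s)=s,\qquad g_i(s)=Ls,\qquad V(s)=(1-L)s^2/2.$$
So H1–H4 hold with $v_{\min}=v_{\max}=1$, $L_i=L$ and $L_{\dot V}=1-L$.

Run the exact algorithm ($\nu=\bar\nu=0$) from $\widehat S^0=1$, with
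$$n=10,\qquad K=3,\qquad\gamma_k=1,\qquad\beta_0=1/2,\qquad\beta_1=10,\qquad\beta_2=1/10.$$
Then $c_0=2+L^2$, $c_1=1$ and $c_2=0$.

Let $m_k=n^{-1}\sum_i\mathbb Ee_i^2$ at iteration $k$. In this model (2) is an equality and $\dot V=-h$, so
$$\mathbb EV(\widehat S^k)-\mathbb EV(\widehat S^{k+1})=a_k-\frac{L_{\dot V}}2(a_k-d_k+m_k).$$
Hence (4), with the factor $L^2$ removed from $\delta_k$, is equivalent to
$$L^{-2}\sum_{k=0}^2(m_k+c_kd_k)\le\sum_{k=0}^2\Lambda_ka_k.\tag{12}$$

Let $L\to0$. Then $\widehat S^1=L$ and $\widehat S^2=O(L)$, uniformly in the draws. At iterations $0$, $1$ and $2$, the error $e_i$ equals respectively
$$0,\qquad L(1-L)\mathbf 1_{i\ne I_2},\qquad L\,\mathbf 1_{i\notin\{I_2,I_3\}}+O(L^2).$$
So the left side of (12) tends to $r+2r^2=2.52$. Since $a_0\to1$, $a_1\to0$, $\Lambda_1=11$ and $\Lambda_2=0$, the right side tends to $\lim\Lambda_0=2.2$. Thus (12) fails for small $L$, while every $\alpha_k$ tends to $1/2$. ∎

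### 4.3 Proof of Proposition 3

Take $\beta_0=v_{\min}/(2v_{\max}^2)$ and $\beta_k=\beta=(\tau-1)/n$ for $k\ge1$. By (5), $p\bar pL^2\gamma^2\le Cn^{-4/3}$. Each factor of the product in (3) is then at most $1-\tau(\tau-1)/n$. Summing the geometric series and using $1+1/\beta\le n\tau/(\tau-1)$ gives
$$p\bar pL^2c_k\le\frac C{\tau(\tau-1)n^{1/3}},\qquad1+p\bar pL^2\Lambda_k\le fn^{2/3}.$$
Consequently
$$\alpha_k\ge\gamma v_{\min}\Big(1-\frac\nu2-\frac1{2p}\Big)=\frac{\gamma v_{\min}}{2p}=:\alpha.$$
The bound on $\gamma$ also gives $(v_{\max}^2/\alpha)\,pL_{\dot V}\gamma^2/2\le pMn^{-2/3}$. Hence
$$\frac{v_{\max}^2}\alpha\delta_k\le\frac{C_0}{2n^{2/3}},\qquad\frac{v_{\max}^2}\alpha\Big(\frac\gamma{4\beta_0}+\frac{p\gamma^2w_k}\beta\Big)\le C_1.$$
Multiply (4) by $v_{\max}^2/(K\alpha)$. Then use $\bar p\le2$, $\sum_{j=0}^{K-1}r^j\le n\wedge K$ and $b_k(0)\le b_k(1/4)$. This gives the second inequality in (6). The first follows from (1). ∎

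### 4.4 Proof of the comments in Section 3.2

**(a)** Use the model of Section 4.2 with $L=1/2$ and $\widehat S^0=0$. Let $\varepsilon^{(0)}$ and $\eta^{(1)}$ vanish, and let the $\eta^{(2)}_k$ be independent uniform signs, independent of the indices. Then $\nu=0$ and $\bar\nu=1$. The choice $C=1/2$ satisfies (5) for every $n$, with $\gamma<1$ of exact order $n^{-2/3}$.

The three terms in
$$\widehat S^{k+1}=(1-\gamma/2)\widehat S^k+\gamma(\bar e-e_{J_{k+1}})+\gamma\eta^{(2)}_{k+1}$$
are orthogonal. So $\mathbb E|\widehat S^{k+1}|^2\ge(1-\gamma)\mathbb E|\widehat S^k|^2+\gamma^2$, and therefore $\liminf_ka_k\ge\gamma/4$. With a minimum in $C_0$, the right side of (6) would be at most a constant times $1/n$, uniformly in $K$, because its first term is nonpositive. This is a contradiction for large $n$ and $K\to\infty$.

**(b)** Write $Z=Z_{k,i}=\mathbf 1_{I_{k+1}\ne i}X$, where $X=\widehat S^k-Y_{k,i}$ is $\mathcal F_k$-measurable. Then
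$$\mathbb E\|rX\|^2=r\,\mathbb E\|Z\|^2,\qquad\mathbb E\|Z-rX\|^2=\frac1n\mathbb E\|Z\|^2.$$
Apply (8) to $(rX,0,\lambda/2)$ and to $(Z-rX,1/4,n\lambda/2)$, and add:
$$2\,\mathbb E\langle Z,\eta\rangle\le\nu\lambda\,\mathbb E\|Z\|^2+\frac1\lambda\Big(2b_k(0)+\frac2nb_k(1/4)\Big).$$
Using this in place of (8) in the derivation of (11) gives the stated replacement. ∎
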